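# The Exact Minimax Efficiency of One-Pass Poisson Subsampling for Finite Classes of Softmax Models

Claude

*Autonomous unpublished manuscript*

**Abstract** Optimal subsampling probabilities for softmax regression are usually found by minimizing the asymptotic variance of one estimator in a model of fixed dimension. This leaves open how much any subsampling method can gain over uniform sampling. We study procedures that read $N$ observations once, may inspect each response, keep at most $n$ observations and forget the rest. The data are arbitrary, except that one of $M$ candidate models has misclassification rate at most a known constant $r$. Suppose that the number of categories is fixed, $\ln N\ll\ln M\ll n$, and $n/N$ has a positive limit. For every nonnegative strictly proper loss, we find the exact leading constant of the minimax regret to the best full-data fit, in the worst case over model classes. This worst case is attained by softmax models. For the log-likelihood, the constant and the optimal probabilities have closed forms, and $n/N$ may tend to zero. If $r<1/e$ and $n\le erN$, the gain over uniform sampling is $1/\{er\ln(1/r)\}$. If $r\ge 1/e$, or if the probabilities may not use the current response, there is no gain. Under margin and size conditions, we also find the order of the minimax regret for the whole softmax family with bounded coefficients and covariates. The results concern statistical efficiency; the algorithm that attains them is not computationally cheap.

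**Keywords** Minimax Regret; Multinomial Logistic Regression; Optimal Subsampling; Proper Loss

## 1 Introduction

Poisson subsampling decides on one observation at a time, so it can be applied to data that do not fit in memory. Its inclusion probabilities may depend on the responses, and good choices favor observations that are likely to be misclassified. In this paper, we ask how much can be gained in this way when both the probabilities and the estimator are chosen as well as possible.

Consider a dataset $\{(\mathbf x_i,y_i)\}_{i=1}^N$ with responses in $\{0,1,\dots,K\}$. A model $\theta\in\Theta$ assigns to each $\mathbf x$ a vector $p_\theta(\mathbf x)$ in the set $\Delta$ of probability vectors with $K+1$ positive entries. It predicts a most probable category $\hat y_\theta(\mathbf x)$, with ties broken by a fixed rule. The main example is softmax regression,

$$p_{\boldsymbol\beta,k}(\mathbf x)=\frac{\exp(\mathbf x^{\rm T}\boldsymbol\beta_k)}{\sum_{l=0}^K\exp(\mathbf x^{\rm T}\boldsymbol\beta_l)},\qquad \boldsymbol\beta_0=\mathbf 0,\quad \mathbf x\in\mathbb R^d. \tag{1}$$

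Fit is measured by a loss $\ell:\Delta\times\{0,\dots,K\}\to[0,\infty)$. We assume throughout that it is strictly proper, that is, $\sum_kq_k\ell(q,k)<\sum_kq_k\ell(f,k)$ for $f\ne q$. The full-data loss is $L(\theta)=\sum_i\ell(p_\theta(\mathbf x_i),y_i)$. For the logarithmic loss $\ell(q,k)=-\ln q_k$, its minimizer is the full-data maximum likelihood estimator.

Yao, Zou and Wang [1] derived A- and L-optimal Poisson probabilities for the inverse probability weighted estimator in (1), following [2, 3]. Estimators based on the conditional likelihood were developed in [4, 5, 6]. In particular, local uncertainty sampling [5] keeps at least a fraction $\eta\le1/2$ of the Fisher information at sampling rate $4\eta r(1-r)$, where $r\le 1/2$ is the conditional error probability. A similar inverse relation between error and efficiency was found for active learning in [7]. These are asymptotic results for a fixed regular model. Finite-sample bounds of square-root type for loss-proportional sampling were given in [8], and the value of responses in data selection for least squares was studied in [9].

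When all observations are kept, the best regret against $M$ models is $\ln M$ divided by the mixability constant of the loss [10, 11]. For bounded softmax regression it is $O(Kd)$ up to a logarithm [12]. Importance-weighted prediction from part of a sequence was studied in [13, 14], and adaptive choices of which responses to request in [15, 16]. To our knowledge, the exact constant under a budget on response-dependent sampling has not been determined.

We determine this constant. Fix $K$ and $r$, and suppose that one of the $M$ models misclassifies at most $rN$ observations, where $\ln N\ll\ln M\ll n$. For the logarithmic loss, the minimax regret in the worst case over model classes is $\{1+o(1)\}\ln M/\eta^*(n/N,r)$, with

$$\eta^*(\rho,r)=\begin{cases}\rho,& r\ge 1/e,\\[4pt] \dfrac{\rho}{er\ln(1/r)},& r<1/e,\ \rho\le er,\\[10pt] \dfrac{\ln(\rho/r)}{\ln(1/r)},& r<1/e,\ \rho>er.\end{cases} \tag{2}$$

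Thus an optimal subsample is worth $N\eta^*$ uniformly sampled observations. No model needs to be correct, and the data may come in any fixed order. When $n/N$ has a positive limit, the same statement holds for every loss as above, with $\eta^*$ defined through a convex program. The solution of this program gives the inclusion probabilities, and a duality argument gives the least favorable data.

The remaining sections proceed as follows. Section 2 gives a general algorithm and its finite-sample bound. Section 3 derives the optimal probabilities. Section 4 establishes their minimax optimality for finite classes, and Section 5 treats the whole softmax family. Section 6 summarizes. The proofs are in the supplement.

## 2 General Sequential Poisson Subsampling Algorithm

A *procedure* reads the data once. Before step $i$, it knows $i$, its own random numbers, and the previously included observations with their indices. On reading $\mathbf x_i$ it issues a forecast $q_i\in\Delta$. It then reads $y_i$ and includes $(\mathbf x_i,y_i)$ with a probability that may depend on everything it knows. An observation that is not included is forgotten. Without this last requirement, a procedure could simply learn from the full data.

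The procedure has *budget* $n$ if it never includes more than $n$ observations. It is *response-free* if the inclusion probability at step $i$ does not depend on $y_i$. Two-step sampling rules like those in [1, 4, 5] are procedures when their pilot quantities come from an initial segment that is kept.

With $\widehat L=\sum_i\ell(q_i,y_i)$, the *regret* on a fixed dataset is $\mathbb E\widehat L-\inf_\theta L(\theta)$. As in [1], the benchmark is the full-data fit, and the only randomness is that of the procedure.

Let $r(q)=1-\max_kq_k$. For $\eta>0$, call $\pi\in(0,1]^{K+1}$ *$\eta$-admissible at $q$* if

$$\sum_{k=0}^Kq_k\pi_k\left[\exp\left\{\frac{\eta\,(\ell(q,k)-\ell(f,k))}{\pi_k}\right\}-1\right]\le0\quad\text{for all } f\in\Delta. \tag{3}$$

Here $\pi_k$ is the inclusion probability when the forecast is $q$ and the response is $k$. For $\pi\equiv1$, (3) is the supermartingale condition that [17] relates to mixability.

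The function $\pi\mapsto\pi(e^{a/\pi}-1)$ is convex and nonincreasing for each real $a$. Hence the admissible vectors form a convex set, and increasing a coordinate preserves admissibility. Also, if $\pi$ is $\eta$-admissible, then $t\pi$ is $t\eta$-admissible for $0<t\le1$.

Fix $r\in(0,1)$, $n\le N$ and $0<\kappa\le1/10$. We need two assumptions on the sampling rule $\pi(\cdot)$. Neither restricts the data.

**Assumption 1** For every $q\in\Delta$, $\pi(q)$ is $\eta$-admissible at $q$.

**Assumption 2** There are $\alpha,\sigma\ge0$ such that $\sum_kq_k\pi_k(q)\le\alpha+\sigma r(q)$ for all $q\in\Delta$, and $\alpha+\sigma r\le(1-5\kappa)n/N$.

Define

$$\tilde\pi_k(q)=\pi_k(q)\vee\frac{\kappa n}{N},\qquad b_k(\theta,\mathbf x)=\alpha+\frac{\kappa n}N+\sigma\, 1\{k\ne\hat y_\theta(\mathbf x)\},$$

and the multipliers

$$\phi_k(q,\theta,\mathbf x)=\exp\left\{\frac{\eta(\ell(q,k)-\ell(p_\theta(\mathbf x),k))}{\tilde\pi_k(q)}\right\},\qquad \psi_k(q,\theta,\mathbf x)=1+\kappa^2r\left\{1-\frac{b_k(\theta,\mathbf x)}{\tilde\pi_k(q)}\right\}.$$

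Let $\mathcal G$ be the finite set of $q\in\Delta$ whose entries are multiples of $1/\{(N+1)(K+1)\}$.

---

**Algorithm 1** General Sequential Poisson Subsampling Algorithm

**Input:** A prior $\Pi$ on $\Theta$. Start two measures at $W=V=\Pi$. For $i=1,\dots,N$, carry out the following steps.

**Forecasting:** Read $\mathbf x_i$ and put

$$G_k(q)=\tilde\pi_k(q)\left[\int\{\phi_k(q,\theta,\mathbf x_i)-1\}W({\rm d}\theta)+\int\{\psi_k(q,\theta,\mathbf x_i)-1\}V({\rm d}\theta)\right].$$

Draw $q_i$ from a distribution on $\mathcal G$ that minimizes $\max_k\mathbb EG_k(q_i)$.

**Sampling:** Read $y_i$, draw $\nu_i\sim{\rm Bern}\{\tilde\pi_{y_i}(q_i)\}$, and include the observation if $\nu_i=1$.

**Estimation:** If $\nu_i=1$, multiply $W({\rm d}\theta)$ by $\phi_{y_i}(q_i,\theta,\mathbf x_i)$ and $V({\rm d}\theta)$ by $\psi_{y_i}(q_i,\theta,\mathbf x_i)$.

**Stopping:** After $n$ inclusions, include nothing further and use the uniform forecast.

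---

Up to normalization, $W$ is the Gibbs posterior of the inverse probability weighted loss. The measure $V$ ties the subsample size to the error count of the best classifier. Choosing forecasts so that such measures cannot grow is the method of defensive forecasting [17]; see [18] for the randomized minimax version.

Let $\ell_0$ be the largest loss of the uniform forecast, and let $\Lambda=\ln\{3N(1+\ell_0)\}$.

**Theorem 2.1** *Let Assumptions 1 and 2 hold, and fix a dataset. Suppose that some distribution $Q'$, concentrated on models that misclassify at most $rN$ observations, satisfies ${\rm KL}(Q'\|\Pi)+5\Lambda\le\kappa^3rn$. Then, for every distribution $Q$ on $\Theta$, Algorithm 1 satisfies*

$$\mathbb E\widehat L\le\int L(\theta)\,Q({\rm d}\theta)+\frac{{\rm KL}(Q\|\Pi)+2}{\eta}+1. \tag{4}$$

*Without the hypothesis on $Q'$, (4) holds with its last term replaced by $N\ell_0$.*

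## 3 Optimal Subsampling Probabilities

By Theorem 2.1, the regret is governed by $\eta$. We therefore look for the least expensive $\eta$-admissible probabilities. Define

$$c_\eta(q)=\inf\Big\{\sum_kq_k\pi_k:\ \pi\text{ is $\eta$-admissible at }q\Big\}, \tag{5}$$

with $\inf\emptyset=\infty$. Let $C(\eta,r)$ be the supremum of $\mathbb Ec_\eta(q)$ over finitely supported distributions of $q\in\Delta$ with $\mathbb Er(q)\le r$. For $\rho\in(0,1]$, put

$$\eta^*(\rho,r)=\sup\{\eta>0:\ C(\eta,r)\le\rho\}, \tag{6}$$

with $\sup\emptyset=0$. This number is finite. Indeed, $\ell(q,k)>\ell(f,k)$ for some $q,f,k$, so $c_\eta(q)=\infty$ for large $\eta$.

For the logarithmic loss, the program (5) can be solved.

**Theorem 3.1** *Let $\ell$ be the logarithmic loss, $0<\eta\le1$, $q\in\Delta$ and $r=r(q)$. Then (5) has a unique minimizer $\pi^{\rm opt}$. If $r\ge1/e$, it is $\pi_k^{\rm opt}=\eta$ for all $k$. If $r<1/e$, put $A=\{\eta\ln(1/r)\}\wedge1$. Then*

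$$\pi_k^{\rm opt}=\begin{cases}\dfrac{Ar\,(r^{-\eta/A}-1)}{1-r},&\text{if $k$ is the most probable category},\\[8pt] A,&\text{otherwise}.\end{cases} \tag{7}$$

*In both cases $c_\eta(q)=\min_{\eta\le A\le1}Ar^{1-\eta/A}$. Consequently, the function in (6) is given by (2).*

**Remark 3.2** If $r<1/e$ and $\eta\ln(1/r)\le1$, the two probabilities in (7) are $\eta(e-1)r\ln(1/r)/(1-r)$ and $\eta\ln(1/r)$. When the response follows $q$, an included observation is then misclassified with probability exactly $1/e$. If the forecast already errs at least that often, uniform sampling is optimal. The truncation of $A$ at one plays the role of the threshold $H$ in [1], and it produces the third case of (2).

## 4 Minimax Optimal Poisson Subsampling

Theorem 3.1 optimizes within one family of algorithms. We now show that no other procedure has a better leading constant.

For a class of $M$ models, consider the minimax regret over procedures with budget $n$ and datasets on which some model makes at most $rN$ errors. Let $\mathcal R_N$ be its supremum over all such classes, on arbitrary covariate spaces.

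Define $\mathcal E_N$ in the same way for independent observations from a common distribution, under which some model has misclassification probability at most $r$ and some model has finite risk. Here the procedure ends by returning a possibly randomized rule $\hat p$. The criterion is the excess risk $\mathbb E\ell(\hat p(\mathbf x),y)-\min_\theta\mathbb E\ell(p_\theta(\mathbf x),y)$ on a new observation.

**Assumption 3** The loss, $K$ and $r\in(0,1)$ are fixed. As $N\to\infty$, we have $n\le N$, $\ln M/\ln N\to\infty$ and $\ln M/n\to0$.

**Theorem 4.1** *Under Assumption 3, if $n/N\to\rho\in(0,1]$, then*

$$\lim\frac{\mathcal R_N}{\ln M}=\lim\frac{N\mathcal E_N}{\ln M}=\frac1{\eta^*(\rho,r)}, \tag{8}$$

*where $\eta^*$ is defined in (6) and $1/0=\infty$. The limits are unchanged if the classes must consist of softmax models (1), with unrestricted $d$.*

For the likelihood, the result extends to vanishing sampling rates.

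**Theorem 4.2** *Let $\ell$ be the logarithmic loss and let $\eta^*$ be given by (2).*

*(i) If $\kappa=\{(\ln M+5\Lambda)/(rn)\}^{1/3}\le1/10$, then*

$$\mathcal R_N\le\frac{\ln M+3}{(1-5\kappa)\,\eta^*(n/N,r)}.$$

*(ii) Under Assumption 3, both $\mathcal R_N$ and $N\mathcal E_N$ equal $\{1+o(1)\}\ln M/\eta^*(n/N,r)$.*

*(iii) Under Assumption 3, if only response-free procedures are allowed, both equal $\{1+o(1)\}(N/n)\ln M$. This is attained by uniform sampling.*

*Parts (ii) and (iii) also hold when the classes must consist of softmax models.*

**Remark 4.3** The worst-case value of seeing the response is thus the factor $\eta^*(\rho,r)/\rho$. Table 1 compares it with the factor $1/\{4r(1-r)\}$ given by the variance calculation of [5] when the conditional error probability is constant. The minimax gain is strictly smaller for every $r<1/2$. There is no contradiction: Fisher information concerns only models close to the current forecast, whereas (3) concerns all competing forecasts.

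**Table 1** Gain over uniform sampling for the logarithmic loss when $n\le erN$.

| $r$ | 0.001 | 0.01 | 0.05 | 0.1 | 0.2 | $1/e$ |
|---|---|---|---|---|---|---|
| Minimax gain | 53.3 | 7.99 | 2.46 | 1.60 | 1.14 | 1 |
| $1/\{4r(1-r)\}$ | 250 | 25.3 | 5.26 | 2.78 | 1.56 | 1.08 |

## 5 The Whole Softmax Family

We now use the logarithmic loss and the model (1), with $D=Kd$, $\Theta=[-B,B]^D$ and $\|\mathbf x_i\|_1\le1$. Consider the datasets for which some $\boldsymbol\beta\in\Theta$ satisfies

$$\mathbf x_i^{\rm T}\boldsymbol\beta_{y_i}\ge\max_{k\ne y_i}\mathbf x_i^{\rm T}\boldsymbol\beta_k+D/n \tag{9}$$

for all but at most $rN$ observations. Let $\mathcal R_N^{\rm soft}$ be the minimax regret over these datasets with budget $n$.

**Theorem 5.1** *Let $B\ge1$, $D\le n\le N$ and $\mathcal C=D\ln\{4Bn/(rD)\}$. If $rn\ge1000(\mathcal C+5\Lambda)$, then*

$$\mathcal R_N^{\rm soft}\le\frac{7\,\mathcal C}{\eta^*(n/N,r)}.$$

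*There are universal constants $c_0,C_0>0$ such that, if also $d\ge4$, $n\le rN$ and $B\ge C_0K^3\ln N$, then*

$$\mathcal R_N^{\rm soft}\ge c_0\,\frac{rN}{n}\,D\ln\frac{Bn}{D}.$$

For fixed $r$ and under these conditions, the unavoidable loss of log-likelihood per observation is of order $(Kd/n)\ln\{Bn/(Kd)\}$. When $r$ varies, the two bounds differ by a factor polylogarithmic in $1/r$. No condition on the Hessian is needed, and the data may be separable.

## 6 Summary

For finite model classes under Assumption 3, we have found the worst-case minimax efficiency of one-pass Poisson subsampling. At a positive sampling rate it is determined by the program (5), for every nonnegative strictly proper loss. For the likelihood it is given by (2), also at vanishing rates, and using the responses helps exactly when the error rate is below $1/e$.

The results have three limitations. First, the exact constant is a worst case over classes, and for the whole softmax family we have obtained only the order. Second, Algorithm 1 needs an upper bound $r$ on the error rate, and it returns probabilities rather than a coefficient vector. Third, each step requires integrals over $\Theta$ and a large linear program. The algorithm therefore serves as a benchmark for faster methods such as that of [1].

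# Supplementary Material

## A.1 Proofs Related to the Subsampling Algorithm

### Proof of Theorem 2.1

We first analyze the algorithm without its stopping rule. Let $n^*=\sum_i\nu_i$, and let $S_i$ be the value of $W(\Theta)+V(\Theta)$ after step $i$.

Assumption 2 gives $b_k\le(\alpha+\kappa n/N+\sigma r)/r\le n/(rN)$. Therefore

$$0\le b_k/\tilde\pi_k\le1/(\kappa r),\qquad \psi_k\ge1-\kappa. \tag{A.1}$$

Both multipliers are positive, so $G_k(q)\ge-S_{i-1}$ at step $i$.

*Growth of $S_i$.* The vector $\tilde\pi(q)$ is $\eta$-admissible. Also, $r(q)\le1-q_{\hat y_\theta(\mathbf x_i)}$ gives $\sum_kq_k\tilde\pi_k(q)\le\sum_kq_kb_k(\theta,\mathbf x_i)$ for every $\theta$. These two facts imply $\sum_kq_kG_k(q)\le0$ for every $q$.

Let $v$ be any probability vector. The positive integers $\lfloor N(K+1)v_k\rfloor+1$ sum to at most $(N+1)(K+1)$. Hence some $q\in\mathcal G$ has the form $(Nv+v')/(N+1)$, where $v'$ is a probability vector. For this $q$,

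$$N\sum_kv_kG_k(q)\le-\sum_kv_k'G_k(q)\le S_{i-1}.$$

By von Neumann's minimax theorem, the distribution used in the algorithm has $\mathbb EG_k(q_i)\le S_{i-1}/N$ for every $k$. Given the past, the mean of $S_i-S_{i-1}$ is $\mathbb EG_{y_i}(q_i)$. Thus

$$\mathbb ES_N\le2(1+1/N)^N<e^2. \tag{A.2}$$

*The loss.* We may assume that the right side of (4) is finite. The inequality $\ln\int e^g{\rm d}\Pi\ge\int g\,{\rm d}Q-{\rm KL}(Q\|\Pi)$, applied to $W$, gives

$$\ln S_N\ge\eta\sum_i\frac{\nu_i}{\tilde\pi_{y_i}(q_i)}\Big\{\ell(q_i,y_i)-\int\ell(p_\theta(\mathbf x_i),y_i)\,Q({\rm d}\theta)\Big\}-{\rm KL}(Q\|\Pi).$$

Taking expectations and using (A.2) and Jensen's inequality, we obtain

$$\mathbb E\widehat L\le\int L\,{\rm d}Q+\{{\rm KL}(Q\|\Pi)+2\}/\eta. \tag{A.3}$$

*The subsample size.* Put $\tau=\kappa^2r$, $\bar b_i=\int b_{y_i}(\theta,\mathbf x_i)Q'({\rm d}\theta)$ and $Y=\sum_i\nu_i\bar b_i/\tilde\pi_{y_i}(q_i)$. The hypothesis on $Q'$ and Assumption 2 give $\sum_i\bar b_i\le(1-4\kappa)n$.

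We have $\ln(1+z)\ge z-z^2$ for $z\ge-1/2$, and $(1-b_k/\tilde\pi_k)^2\le1+b_k/(\kappa r\tilde\pi_k)$ by (A.1). Hence $\ln\psi_k\ge\tau\{1-\kappa-(1+\kappa)b_k/\tilde\pi_k\}$. The same variational inequality, applied to $V$, yields

$$(1-\kappa)n^*\le(1+\kappa)Y+\{{\rm KL}(Q'\|\Pi)+\ln S_N\}/\tau.$$

By (A.1) and $e^z-1\le z+z^2$ on $[0,1]$, the conditional mean of $\exp\{\tau\nu_i\bar b_i/\tilde\pi_{y_i}(q_i)\}$ is at most $\exp\{\tau(1+\kappa)\bar b_i\}$. By Markov's inequality and (A.2), with probability at least $1-2e^{-\Lambda}$ we have both

$$Y\le(1+\kappa)(1-4\kappa)n+\Lambda/\tau\quad\text{and}\quad\ln S_N\le\Lambda+2.$$

On this event, since $\Lambda\ge1$,

$$(1-\kappa)n^*\le(1+\kappa)^2(1-4\kappa)n+\frac{{\rm KL}(Q'\|\Pi)+5\Lambda}{\kappa^2r}<(1-2\kappa)n+\kappa n,$$

so $n^*<n$.

The stopping rule has no effect when $n^*<n$. Otherwise it adds at most $N\ell_0$ to the loss, because $\ell\ge0$. Since $2e^{-\Lambda}N\ell_0\le1$, both statements follow from (A.3). ∎

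### Proof of Theorem 3.1

Write $a_k=\pi_k/\eta$. Condition (3) becomes

$$\sum_kq_ka_k\{(f_k/q_k)^{1/a_k}-1\}\le0. \tag{A.4}$$

By continuity we may allow $f$ to have zero entries. Let category $0$ be a most probable one.

*Admissibility.* For $a\equiv1$, (A.4) is an equality. The remaining case has $a_k=a>1$ for $k\ne0$ and $a_0=ar(r^{-1/a}-1)/(1-r)$. We use the elementary inequality

$$a(z^{1/a}-1)<z-1\qquad(z>0,\ z\ne1). \tag{A.5}$$

Taking $z=1/r$ shows that $a_0<1$, so $\pi_0\le1$.

Put $t=1-f_0$. By Jensen's inequality, the left side of (A.4) is at most

$$F(t)=ra\{(t/r)^{1/a}-1\}+(1-r)a_0\Big\{\Big(\frac{1-t}{1-r}\Big)^{1/a_0}-1\Big\}.$$

We have $F(r)=F(1)=0$. On $(0,1)$, $F'$ has the sign of

$$g(t)=-\Big(1-\frac1a\Big)\ln\frac tr-\Big(\frac1{a_0}-1\Big)\ln\frac{1-t}{1-r}.$$

This function is convex, vanishes at $r$, and tends to $+\infty$ at both endpoints. Moreover, (A.5) with $z=r$ gives

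$$r(1-r)g'(r)=\frac r{a_0}+\frac{1-r}a-1=\frac{1-r}{a(1-r^{1/a})}-1<0.$$

Hence $F$ increases on $[0,r]$, then decreases, and then increases to $F(1)=0$. Thus $F\le0$.

*Optimality for $r\le1/e$.* Let $(a_k)$ be any admissible vector. In (A.4), take $f$ to be $q$ conditioned on $\{k\ne0\}$. This gives

$$\sum_kq_ka_k\ge\sum_{k\ne0}q_ka_kr^{-1/a_k}\ge r\min_{0<a\le1/\eta}ar^{-1/a}.$$

The minimum is attained only at $a=\ln(1/r)\wedge(1/\eta)$. Equality therefore determines $a_k$ for $k\ne0$, and then $a_0$. The result is (7), which reduces to $\pi\equiv\eta$ at $r=1/e$.

*Optimality for $r>1/e$.* Suppose that $(a_k)$ is admissible and $m=\sum_kq_ka_k\le1$. Fix $j$, and put $s=1-q_j>1/e$ and $\bar s=1-q_ja_j/m$. Take $f$ to be $q$ conditioned on $\{k\ne j\}$. By (A.4) and Jensen's inequality with weights proportional to $q_ka_k$,

$$m\ge\sum_{k\ne j}q_ka_ks^{-1/a_k}\ge m\bar s\exp\Big\{\frac{s\ln(1/s)}{m\bar s}\Big\}.$$

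That is, $s\ln(1/s)\le m\bar s\ln(1/\bar s)$. Since $z\ln(1/z)$ is strictly decreasing on $[1/e,1]$, we get $\bar s\le s$, or $a_j\ge m$. This holds for every $j$, so $a\equiv m$ and $\bar s=s$. The same inequality now forces $m=1$.

*The efficiency.* We have shown that $c_\eta(q)=\min_{\eta\le A\le1}A\,r(q)^{1-\eta/A}$. As a function of $r(q)$, this is concave, nondecreasing and constant beyond $1/e$. Hence $C(\eta,r)=\min_{\eta\le A\le1}Ar^{1-\eta/A}$ for $\eta\le1$.

If $r\ge1/e$, this equals $\eta$. If $r<1/e$, it equals $\eta er\ln(1/r)$ when $\eta\ln(1/r)\le1$, and $r^{1-\eta}$ otherwise. For $\eta>1$, scaling gives $C(\eta,r)\ge\eta C(1,r)>1$. Solving $C(\eta,r)=\rho$ gives (2). ∎

## A.2 Proofs of the Minimax Results

In the lower bounds we condition on all random numbers of the procedure, and average over them at the end. The inclusion rule at step $i$ is then a function $g_i(\mathbf x,y)\in\{0,1\}$ determined by $T_{i-1}$. Here $T_i$ is the record of the observations included up to step $i$, with their indices.

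An *instance* consists of the following finite collections.

- Types $u$, with probabilities $\mu_u>0$ and vectors $q^u\in\Delta$, such that $\sum_u\mu_ur(q^u)<r$.
- Signals $s$, each with a type $u(s)$, a forecast $f^s\in\Delta$, an intensity $\lambda_s>0$ and ratios $v_{s0},\dots,v_{sK}>0$.

Put $\mu_{uk}=\mu_uq^u_k$, and define

$$\Gamma=\sum_s\lambda_s\sum_k\mu_{u(s)k}\,v_{sk}\{\ell(q^{u(s)},k)-\ell(f^s,k)\},$$

$$h_{uk}=\sum_{s:u(s)=u}\lambda_s(v_{sk}\ln v_{sk}-v_{sk}+1)\ge0,$$

$$I(\rho)=\max\Big\{\sum_{u,k}\mu_{uk}\pi_{uk}h_{uk}:\ 0\le\pi_{uk}\le1,\ \sum_{u,k}\mu_{uk}\pi_{uk}\le\rho\Big\}.$$

The number $\Gamma$ will measure the advantage of one hidden model. The number $I(\rho)$ will bound the information that can be collected about it.

**Lemma A.2.1** *Fix an instance with $\Gamma>0$. Under Assumption 3, both $\mathcal R_N$ and $N\mathcal E_N$ are at least*

$$\{1-o(1)\}\,\frac{\Gamma\ln M}{I(n/N)},$$

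*even for classes of softmax models. For response-free procedures, the same holds with $h_{uk}$ replaced by $\sum_lq^u_lh_{ul}$.*

*Proof* Let $\bar h=\sum\mu_{uk}h_{uk}$. If $\bar h=0$, then all $v_{sk}=1$, and properness gives $\Gamma\le0$. Hence $\bar h>0$, and $I(\rho)\ge\rho\bar h$.

Fix $0<\delta<1/4$, and put

$$\varepsilon=\frac{(1-4\delta)\ln M}{N\,I(n/N)}.$$

Then $\varepsilon\to0$. Below, $c$ and $C$ are positive constants depending only on the instance, the loss, $r$ and $\delta$.

*Step 1: the data.* The covariate is $\mathbf x=(u,z_1,\dots,z_M)$, and $(u,y)$ has distribution $(\mu_{uk})$. Given $(u,y)$, the $z_j$ are independent.

Under $P_0$, each $z_j$ equals a signal $s$ of type $u$ with probability $\varepsilon\lambda_s$, and is blank otherwise. The law $P_j$ differs only in that $z_j=s$ with probability $\varepsilon\lambda_sv_{sy}$. The ratio $R_j={\rm d}P_j/{\rm d}P_0$ is a function of $(u,y,z_j)$, with $0<R_j\le C$ and $\mathbb E_0(R_j\mid u,y)=1$.

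Model $j$ forecasts $f^s$ if $z_j=s$, and $q^u$ if $z_j$ is blank. If the covariate is coded by the indicators of the values of $(u,z_1),\dots,(u,z_M)$, all these models have the form (1).

Let $H=\sum\mu_{uk}\ell(q^u,k)$. Under $P_j$, model $j$ has risk $H-\varepsilon\Gamma$. Its misclassification probability is at most $\sum\mu_ur(q^u)+C\varepsilon\le r-c$ for large $N$.

Draw $J$ uniformly from $\{1,\dots,M\}$, and then draw the data independently from $P_J$.

*Step 2: the subsample does not identify $J$.* We show that every estimator $\hat J(T_N)$ satisfies

$$P(\hat J=J)\le\varpi:=(N^3+1)M^{-\delta}+CM^{-c}+Ce^{-cN}. \tag{A.6}$$

By Assumption 3, $\varpi$ tends to zero faster than any power of $N$.

For fixed $0<t\le1$, a direct expansion gives

$$\mathbb E_0(R_j^{1+t}\mid u,y)=1+\varepsilon\sum_{s:u(s)=u}\lambda_s\{v_{sy}^{1+t}-(1+t)v_{sy}+t\}+O(\varepsilon^2).$$

The sum is $th_{uy}+O(t^2)$. We can therefore fix a small $t$ such that, for large $N$,

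$$\mathbb E_0(R_j^{1+t}\mid u,y)\le e^{tA_{uy}},\qquad A_{uy}=\varepsilon(h_{uy}+\delta\bar h). \tag{A.7}$$

The absence of an inclusion also carries information. We control it by an orthogonality count, as in statistical query lower bounds [19]. Let $\bar g_i=\mathbb E_0(g_i\mid u,y)$. The functions $\mathbb E_0(g_i\mid u,y,z_j)-\bar g_i$, $j\le M$, are mutually orthogonal projections of $g_i$ in $L^2(P_0)$. Let $\mathcal B_i$ be the set of $j$ for which the norm exceeds $1/N$. This set is determined by $T_{i-1}$, and $|\mathcal B_i|\le N^2$ by Bessel's inequality. For $j\notin\mathcal B_i$ and bounded $F(u,y,z_j)$,

$$|\mathbb E_0\{(g_i-\bar g_i)F\}|\le\|F\|_\infty/N. \tag{A.8}$$

Fix $j$. Let $\mathcal L_i$ be the likelihood ratio of $T_i$ under $P_j$ relative to $P_0$. At an inclusion it is multiplied by $R_j$. Otherwise it is multiplied by

$$\xi=\frac{\mathbb E_0\{(1-g_i)R_j\}}{\mathbb E_0(1-g_i)}\le C,$$

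where we put $\xi=1$ if the denominator is zero. Define

$$X_i=\mathcal L_i^t\exp\Big(-t\sum_{i'\le i}\nu_{i'}A_{u_{i'}y_{i'}}\Big).$$

Then

$$\mathbb E_j(X_i/X_{i-1}\mid T_{i-1})=\mathbb E_0(g_iR_j^{1+t}e^{-tA_{uy}})+\xi^{1+t}\,\mathbb E_0(1-g_i). \tag{A.9}$$

Suppose that $j\notin\mathcal B_i$. By (A.7) and (A.8), the first term is at most $\mathbb E_0g_i+C/N$. For the second, note that $\xi^{1+t}\le1+C|\xi-1|$, and by (A.8),

$$|\xi-1|\,\mathbb E_0(1-g_i)=|\mathbb E_0\{g_i(R_j-1)\}|\le C/N.$$

Thus (A.9) is at most $1+C/N$.

Let $\zeta$ be the first $i\in\{0,\dots,N-1\}$ with $j\in\mathcal B_{i+1}$, and let $\zeta=N$ if there is none. This is a stopping time, and $\mathbb E_jX_\zeta\le(1+C/N)^N$ is bounded.

Outside an event of probability $Ce^{-cN}$, each pair $(u,k)$ occurs at most $(1+\delta)N\mu_{uk}$ times in the full data. Since at most $n$ observations are included, we then have

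$$\sum_i\nu_iA_{u_iy_i}\le\varepsilon\{(1+\delta)NI(n/N)+\delta n\bar h\}\le(1+2\delta)\varepsilon NI(n/N)\le(1-2\delta)\ln M.$$

Markov's inequality for $X_\zeta$ now gives $P_j(\mathcal L_\zeta>M^{1-\delta})\le CM^{-t\delta}+Ce^{-cN}$.

The event $E_j=\{j\in\mathcal B_1\cup\dots\cup\mathcal B_N\cup\{\hat J\}\}$ is determined by $T_\zeta$. Hence

$$P_j(\hat J=j)\le P_j(E_j)\le M^{1-\delta}P_0(E_j)+CM^{-t\delta}+Ce^{-cN}.$$

Since $\sum_jP_0(E_j)\le N^3+1$, averaging over $j$ proves (A.6).

For a response-free procedure, $\bar g_i$ depends only on $u$. It then suffices to have (A.7) conditionally on $u$ alone. This replaces $h_{uy}$ by its average over $y$, and the rest of the argument is unchanged.

*Step 3: the loss.* Let $w_j=P(J=j\mid T_{i-1})$ and $Z=\sum_jw_jR_j$. By (A.6), $\mathbb E\max_jw_j\le\varpi$. By orthogonality,

$$\mathbb E_0(Z-1)^2\le C\sum_jw_j^2\le C\max_jw_j.$$

Let $\mathcal A$ be the event that model $J$ makes at most $rN$ errors. Let $\mathcal A_i\subset\mathcal A$ be the event that it makes at most $rN-1$ errors on the observations other than the $i$th. Hoeffding's inequality gives $P(\mathcal A_i^c)\le Ce^{-cN}$.

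Put $Z'=\sum_jP(J=j,\mathcal A_i\mid T_{i-1})R_j$. Then $\mathbb E_0|Z'-1|\le\mathbb E_0|Z-1|+P(\mathcal A_i^c\mid T_{i-1})$. Given $J$, the $i$th observation is independent of $(T_{i-1},\mathcal A_i)$. Under $P_0$, the law of $y$ given $\mathbf x$ is $q^u$. Using $\ell\ge0$ and properness, we obtain

$$\begin{aligned}\mathbb E\{\ell(q_i,y_i)1_{\mathcal A_i}\mid T_{i-1}\}&=\mathbb E_0\sum_kq^u_kZ'(\mathbf x,k)\,\ell(q_i(\mathbf x),k)\\&\ge\mathbb E_0\Big\{\min_lZ'(\mathbf x,l)\sum_kq_k^u\ell(q^u,k)\Big\}\\&\ge H-C\,\mathbb E_0|Z'-1|.\end{aligned}$$

The last step uses $\min_{u,k}q^u_k>0$. Summing over $i$ gives

$$\mathbb E(\widehat L1_{\mathcal A})\ge NH-CN(\sqrt\varpi+e^{-cN})=NH-o(1).$$

On the other hand, $\mathbb E\{\min_jL(j)1_{\mathcal A}\}\le\mathbb EL(J)=N(H-\varepsilon\Gamma)$. Hence some dataset satisfying the error constraint has regret at least $N\varepsilon\Gamma-o(1)$.

The same calculation for a new observation, with $T_N$ and $Z$ in place of $T_{i-1}$ and $Z'$, gives $N\mathcal E_N\ge N\varepsilon\Gamma-o(1)$. Letting $\delta\downarrow0$ completes the proof. ∎

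The next lemma turns the failure of admissibility into a hard instance.

**Lemma A.2.2** *If $C(\eta,r)>\rho$, there is an instance with $\eta\Gamma>I(\rho)$.*

*Proof* Choose types with $\sum_u\mu_uc_\eta(q^u)>\rho$ and $\sum_u\mu_ur(q^u)\le r$. By adding a type with $r(q^u)<r$ and small probability, we can make the second inequality strict while keeping the first. Choose $0<\xi<1$ with $\rho+\xi<\sum_u\mu_uc_\eta(q^u)$.

Let $\mathcal P$ be the polytope in the definition of $I(\rho)$. Take $\pi\in\mathcal P$ and put $\pi'=\pi\vee\xi$. Since $\sum\mu_{uk}\pi'_{uk}\le\rho+\xi$, there is a type $u$ for which $(\pi'_{uk})_k$ is not $\eta$-admissible at $q^u$. Let $f$ violate (3).

Consider the single signal of type $u$ with forecast $f$, intensity one, and ratios

$$v_k=\exp\{\eta(\ell(q^u,k)-\ell(f,k))/\pi'_{uk}\}.$$

For this signal,

$$\eta\Gamma-\sum_k\mu_{uk}\pi_{uk}h_{uk}\ge\eta\Gamma-\sum_k\mu_{uk}\pi'_{uk}h_{uk}=\sum_k\mu_{uk}\pi'_{uk}(v_k-1)>0.$$

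For a fixed signal, the left side is an affine function of $\pi$. By compactness, finitely many of these functions have a positive maximum at every point of $\mathcal P$. By the minimax theorem, some convex combination of them is positive on all of $\mathcal P$.

Use the corresponding signals, with the nonzero weights as intensities. Since $\Gamma$ and $h_{uk}$ are linear in the intensities, this instance has $\eta\Gamma>I(\rho)$. ∎

### Proof of Theorem 4.1

*Lower bound.* Let $\eta>\eta^*(\rho,r)$, so that $C(\eta,r)>\rho$. By Lemmas A.2.1 and A.2.2 and the continuity of $I$, both lower limits in (8) are at least $\Gamma/I(\rho)>1/\eta$. Now let $\eta\downarrow\eta^*$. Only softmax classes were used.

*Upper bound.* We may assume $\eta^*>0$. Take $0<\eta<\eta^*$. The scaling property of admissibility gives $C(\eta,r)<\rho$.

If $c_\eta$ were infinite at some $q$, putting a small mass on that $q$ would make $C(\eta,r)$ infinite. Hence $C(\eta,\cdot)$ is finite on $(0,1)$. It is also nonnegative, nondecreasing and concave. It therefore has a supporting line $r'\mapsto\alpha+\sigma r'$ at $r$, with $\alpha,\sigma\ge0$, and $c_\eta(q)\le\alpha+\sigma r(q)$ for all $q$.

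Increase $\alpha$ slightly, keeping $\alpha+\sigma r<\rho$. We can then choose an $\eta$-admissible $\pi(q)$ with $\sum_kq_k\pi_k(q)\le\alpha+\sigma r(q)$ for every $q$.

Put $\kappa=\{(\ln M+5\Lambda)/(rn)\}^{1/3}$, which tends to zero. Assumption 2 holds for large $N$. Apply Theorem 2.1 with the uniform prior, taking for $Q$ and $Q'$ the point masses at a model of least loss and a model of least error. This gives $\mathcal R_N\le(\ln M+2)/\eta+1$.

For $\mathcal E_N$, run the algorithm with $(1+\kappa)r$ in place of $r$, and divide $\pi,\eta,\alpha,\sigma$ by $1+\kappa$. The error constraint fails with probability at most $\exp(-2N\kappa^2r^2)$, which is $o(1/N)$ because $\kappa\ge N^{-1/3}$. Return the forecasting rule of a uniformly chosen step. Its risk is $\mathbb E\widehat L/N$, so the two statements of Theorem 2.1 give

$$N\mathcal E_N\le(1+\kappa)(\ln M+2)/\eta+1+o(1).$$

Letting $\eta\uparrow\eta^*$ completes the proof. ∎

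### Proof of Theorem 4.2

*Upper bounds.* Take $\pi^{\rm opt}$ at the level $\eta^*=\eta^*(n/N,r)$, together with a supporting line of $C(\eta^*,\cdot)$ at $r$. Multiply the probabilities, the level and the line by $1-5\kappa$. Assumptions 1 and 2 then hold, and Theorem 2.1 gives (i), since $\eta^*\le1$.

For (iii), take $\pi\equiv\eta=\alpha=(1-5\kappa)n/N$ and $\sigma=0$. In both cases, the bound for $\mathcal E_N$ follows as in the preceding proof.

*Lower bound in (ii).* By passing to subsequences, assume that $n/N\to\rho\in[0,1]$. Put $\bar r=r\wedge e^{-1}$ and $w=e\vee(\rho/\bar r)$.

Use one type, with $q=(1-r',r'/K,\dots,r'/K)$ and $r'<\bar r$. Use one signal of intensity one, with

$$f=\Big(\xi,\frac{1-\xi}K,\dots,\frac{1-\xi}K\Big),\qquad v_0=\xi,\qquad v_1=\dots=v_K=w,$$

where $0<\xi<1$. Then $h_0\le1$, and $h_k=1+w(\ln w-1)$ for $k\ge1$. Hence

$$I(n/N)\le n/N+\bar rw(\ln w-1).$$

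As $\xi\downarrow0$ and $r'\uparrow\bar r$,

$$\Gamma=r'w\ln\frac{1-\xi}{r'}+(1-r')\xi\ln\frac{\xi}{1-r'}\longrightarrow\bar rw\ln(1/\bar r).$$

Apply Lemma A.2.1 for fixed $\xi$ and $r'$, and then take these limits. If $w=e$, the resulting coefficient of $\ln M$ is $e\bar r\ln(1/\bar r)N/n$. If $w>e$, then $\bar r=r$ and the coefficient is $\ln(1/r)/\ln(\rho/r)$. In both cases it is asymptotic to $1/\eta^*(n/N,r)$.

*Lower bound in (iii).* Use one type with $r(q)<r$, and one signal of intensity one with $f\ne q$ and $v_k=f_k/q_k$. Then $\Gamma=\sum_kq_kh_k={\rm KL}(f\|q)>0$. The response-free version of Lemma A.2.1 has $I(n/N)=\Gamma n/N$, which gives the bound. ∎

### Proof of Theorem 5.1

*Upper bound.* Let $\Pi$ be uniform on $\Theta$, and put $t=rD/(4Bn)$. For $\boldsymbol\beta\in\Theta$, the uniform distribution on $\boldsymbol\beta+t(\Theta-\boldsymbol\beta)$ has divergence $D\ln(1/t)=\mathcal C$ from $\Pi$. On this set, every logit difference is within $4tB=rD/n$ of its value at $\boldsymbol\beta$. The same is therefore true of the loss of every observation.

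Choose $Q$ in this way around a minimizer of $L$, and $Q'$ around the vector in (9). Every model in the support of $Q'$ makes at most $rN$ errors. Apply Theorem 2.1 with the rule used for Theorem 4.2(i) and $\kappa=1/10$. The regret is at most

$$\frac{rND}n+\frac{2(\mathcal C+2)}{\eta^*}+1\le\frac{D+2\mathcal C+5}{\eta^*}\le\frac{7\mathcal C}{\eta^*}.$$

Here we used $\eta^*\le1\wedge\{n/(rN)\}$, which follows from (2), and $\mathcal C\ge D\ln4$.

*Lower bound.* We construct many weak two-category problems within one softmax model. Put

$$m=\Big\lfloor\frac{K+1}2\Big\rfloor,\quad b=\frac B{8K^2},\quad S=\Big\lceil\frac18\log_4\frac{Bn}D\Big\rceil,\quad J=m(d-3)S,\quad\gamma=\frac18\sqrt{\frac Jn}.$$

For large $C_0$, we have $DS/8\le J\le DS\le\mathcal C\le n$, so $\gamma\le1/8$. Since $S\le4^S\le4(Bn/D)^{1/8}$,

$$4^S\gamma\le(Bn/D)^{3/16}(D/n)^{1/2}\le B^{3/16}\le b/4. \tag{A.10}$$

Take independent uniform signs $\omega_{ljs}$ for $0\le l<m$, $1\le j\le d-3$ and $1\le s\le S$. Put $\vartheta_{lj}=\sum_s4^{-s}\omega_{ljs}$, and define

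$$\boldsymbol\beta_{2l}=(-4bl^2,\,8bKl,\,0,\dots,0)^{\rm T},\qquad\boldsymbol\beta_{2l+1}=\boldsymbol\beta_{2l}+b\,(0,0,1,\vartheta_{l1},\dots,\vartheta_{l,d-3})^{\rm T}.$$

If one category is left over, give it the vector $(-B,0,\dots,0)^{\rm T}$. Then $\boldsymbol\beta_0=\mathbf 0$ and $\boldsymbol\beta\in\Theta$.

Consider $\mathbf x=(1,\,l/K,\,v,\,t\mathbf e_j^{\rm T})^{\rm T}/4$ with $|v|,|t|\le1$, where $\mathbf e_j$ is a coordinate vector of $\mathbb R^{d-3}$. Category $2l'$ has logit $b\{l^2-(l-l')^2\}$. The logit of category $2l'+1$ exceeds this by $b(v+t\vartheta_{l'j})/4$, whose absolute value is at most $b/2$. Thus the categories outside $\{2l,2l+1\}$ add at most $Ke^{-b/2}$ to the two-category loss.

For each $(l,j,s)$, in increasing order of $s$, form a block of $n_1=\lfloor rN/J\rfloor$ observations with

$$t=4^{s+1}\gamma/b,\qquad v=-t\sum_{s'<s}4^{-s'}\omega_{ljs'}.$$

These values are allowed by (A.10). The covariate depends only on the signs of earlier blocks. With $\omega=\omega_{ljs}$, the logit difference between categories $2l+1$ and $2l$ is $z=\gamma\omega\zeta$, where $2/3\le\zeta\le4/3$. Code these categories by $Y=1$ and $Y=-1$, and draw the responses independently with mean $\gamma\omega$.

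All remaining observations have $\mathbf x=(1,0,1,0,\dots,0)^{\rm T}/4$ and $y=1$. They have margin at least $b/4\ge1$ and loss at most $Ke^{-b/4}$. Hence every dataset constructed in this way satisfies (9) outside at most $rN$ observations.

Since $\ln(1+e^{-Yz})\le\ln2-Yz/2+z^2/8$, and $\zeta/2-\zeta^2/8\ge1/4$ on $[2/3,4/3]$,

$$\mathbb EL(\boldsymbol\beta)\le n_1J(\ln2-\gamma^2/4)+NKe^{-b/4}. \tag{A.11}$$

Now fix a block. Condition on the earlier signs and on the record at its start. The sign $\omega$ is still uniform, and the covariate is fixed. Compare the law of the record given $\omega$ with its law under fair responses.

A step at which neither response would be included contributes zero to the divergence. Any other step contributes at most $\gamma^2$, and has inclusion probability at least $1/4$. By the chain rule, the conditional mutual information between $\omega$ and the record of the block is at most $4\gamma^2\mathbb En_{ljs}$, where $n_{ljs}$ counts the inclusions in the block.

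For $|a|\le1$, the divergence of ${\rm Bern}\{(1+a)/2\}$ from ${\rm Bern}(1/2)$ lies between $a^2/2$ and $a^2$. Hence the posterior mean $\hat\omega$ at any step of the block satisfies $\mathbb E\hat\omega^2\le8\gamma^2\mathbb En_{ljs}$, and the expected loss at that step is at least $\ln2-\gamma^2\mathbb E\hat\omega^2$. Since $\sum n_{ljs}\le n$,

$$\mathbb E\widehat L\ge n_1(J\ln2-8\gamma^4n)=n_1J(\ln2-\gamma^2/8).$$

Combine this with (A.11) and $n_1J\ge rN/2$. Some dataset then has regret at least

$$\frac{rNJ}{1024\,n}-NKe^{-b/4}.$$

The first term is at least $1/1024$, because $n\le rN$. For large $C_0$, the second is at most $1/2048$. The result follows from $J\ge DS/8$. ∎
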